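# Bearing-Only Homing Outside the Landmark Hull with the Smallest Possible Field of View

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot in $\mathbb R^d$, $d\ge2$, must reach a home position from the bearings of $k\ge2$ static landmarks while keeping all of them in view. As in the model of Karimian and Tron, it has a compass and a freely rotating camera. We assume that the start and the home lie outside the convex hull of the landmarks, as they must for a view cone narrower than $\pi$, and that the home bearings are not all equal. We construct a locally Lipschitz velocity field along which the field of view needed to see the landmarks never exceeds the larger of its values at the start and at home. No path can do better. The home is locally exponentially stable and attracts all such starts except a half-line and at most one further orbit. One bit of memory removes these exceptions. If bearing rates are measured, a unicycle can follow the same paths, and a damped double integrator starting at rest can follow the memoryless ones.

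## I. INTRODUCTION

A single camera measures directions well, but it does not measure distances, and it sees only part of its surroundings. In visual homing [1], a robot has to return to the place where a reference image was taken. A homing controller must therefore converge without distances, and must not lose sight of the landmarks on the way.

Without a field of view (FOV) constraint, the gradient laws of Tron and Daniilidis [2] converge globally. With the constraint, navigation functions apply to targets of known geometry [3]. Chesi et al. [4] switch between position-based motions and backward motion, and obtain visibility and global convergence of the full pose of a calibrated camera without a scene model. They rely on an estimate of the displacement between the two views, whose direction is generically undetermined in the plane (Remark 1). More recently, barrier functions have certified visibility under bounded distance errors, without addressing convergence [5]. A barrier combined with a pose error gives visibility, and convergence under a numerically checked hypothesis [6].

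The closest work is that of Karimian and Tron [7], whose model we adopt. They blend two fields, one tangent and one normal to the level sets of the sum of the distances to the landmarks. Their convergence theorem [7, Thm. 2] states that the tangential field alone aligns the average bearing with its home value almost globally. Convergence of the blend to the home is supported by simulations. As they point out, the robot can also violate the constraint; Example 1 gives an instance.

***Approach and results.*** We keep the idea from [7] of blending a turning motion with a motion away from the landmarks. Backing away to protect visibility also appears in [4]. We add a corridor behind the home, defined by the bearings, in which every coordinate of the position error is measured up to an unknown positive factor. A piecewise linear function of this error decreases inside the corridor. Outside it, the distance to one landmark never decreases.

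Our main result, Theorem 2, holds whenever the start and the home are outside the convex hull of the landmarks and the home bearings are not all equal. It gives almost global convergence of the position itself, and global convergence with one bit. It also gives visibility for every camera that can see the landmarks from both endpoints. The controller uses no distances, no scene model and no displacement estimate, and it does not need to know the FOV. Section IV shows in what sense the exceptional set, the regularity of the field and the restriction on the start are unavoidable.

## II. NOTATION AND PRELIMINARIES

Let $\mathcal P=\{p_1,\dots,p_k\}\subset\mathbb R^d$ be distinct landmarks, with $d,k\ge2$. At a position $x\notin\mathcal P$, the ranges are $r_i=\|p_i-x\|$ and the bearings are $u_i=(p_i-x)/r_i$. For a unit vector $u$, let $P(u)=I-uu^\top$. Put $s^\pm=\max\{\pm s,0\}$. We write velocities as $\dot x=-w$, so that

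$$\dot r_i=u_i^\top w,\qquad \dot u_i=P(u_i)w/r_i. \tag{1}$$

**Definition 1.** Let

$$c(x)=\min_{i,j}u_i^\top u_j,\qquad \gamma(x)=\max_{\|v\|=1}\min_i v^\top u_i .$$

The *pairwise aperture* $\Theta=\arccos c$ is the largest angle between two bearings. The *conic aperture* $\Phi=2\arccos\gamma$ is the opening of the narrowest circular cone containing all the bearings.

Both $c$ and $\gamma$ are Lipschitz functions of the bearings. By the separation theorem, $\gamma>0$ exactly on

$$\Omega=\mathbb R^d\setminus\operatorname{conv}\mathcal P .$$

Thus $\Omega$ is the set of positions from which the landmarks fit in a cone narrower than $\pi$.

**Lemma 1.** *For $x\in\Omega$, let $z$ be the point of least norm in $\operatorname{conv}\{u_i\}$. Then $\|z\|=\gamma$, $\min_i z^\top u_i=\gamma^2$, and $c\le\gamma^2$.*

*Proof.* Every unit vector $v$ satisfies $\min_i v^\top u_i\le v^\top z\le\|z\|$, so $0<\gamma\le\|z\|$. Optimality of $z$ gives $z^\top u_i\ge\|z\|^2$ for all $i$. Taking $v=z/\|z\|$ proves the first two claims. Finally, $\|z\|^2$ is a convex combination of the numbers $u_i^\top u_j$. ∎

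**Lemma 2.** *On $\Omega$ there is a unit vector $a$, depending smoothly on the bearings, that is a positive combination of the $u_i$ and satisfies $a^\top u_i>0$ for all $i$.*

*Proof.* Minimize $\frac12\|a\|^2-\frac1k\sum_i\log(a^\top u_i)$ over the nonempty open cone where all $a^\top u_i>0$. This function has a positive definite Hessian, and it tends to $+\infty$ at the boundary and at infinity. Its minimizer is therefore unique, and smooth by the implicit function theorem. It satisfies $a=\frac1k\sum_i u_i/(a^\top u_i)$, and multiplying by $a^\top$ gives $\|a\|=1$. ∎

## III. BEARING-ONLY NAVIGATION

A star marks the value of a quantity at the home $x^*$. All bearings are expressed in a common frame. The camera rotates independently of the robot, and can be pointed along $z$.

**Problem 1** ([7]). Given the home bearings $u_i^*$ and measurements of the $u_i$, steer $x$ to $x^*$ while keeping $\Theta(x)<\phi_{\rm FOV}$, where $\phi_{\rm FOV}<\pi$.

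We also treat the constraint $\Phi(x)<\phi_{\rm FOV}$, which says that the landmarks actually fit in the view cone. The following assumption is in force throughout this section.

**Assumption 1.** $x^*\in\Omega$, and the $u_i^*$ are not all equal.

If the home bearings were all equal, a whole segment through $x^*$ would produce the same image. Under Assumption 1 we have $0<\gamma^*<1$. Define

$$b=\frac{z^*}{\gamma^*},\qquad \delta=\frac{\gamma^*(1-\gamma^*)}4,\qquad M=\frac1\delta,\qquad h(x)=\min_i b^\top u_i .$$

Then $h(x^*)=\gamma^*$ and $\gamma^*-2\delta=\gamma^{*2}+2\delta>0$. The *corridor* is the following neighborhood of $x^*$:

$$\mathcal C=\{x\in\Omega: h(x)\ge\gamma^*-\delta\}.$$

In the proofs, $C$ and $\kappa$ denote positive constants that may depend on the scene and the solution. The controller does not use them.

### A. Safe directions

**Definition 2.** A vector $w$ is *safe* at $x\in\Omega$ if both of the following hold.

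- (S1) If $\gamma<\gamma^*$, then $z^\top P(u_i)w\ge0$ for every $i$ with $z^\top u_i=\gamma^2$.
- (S2) If $c<c^*$, then $u_j^\top P(u_i)w\ge0$ for every ordered pair with $u_i^\top u_j=c$.

The safe vectors form a convex cone. Where $\gamma\ge\gamma^*$ and $c\ge c^*$, every vector is safe.

**Lemma 3.** *Along a $C^1$ curve in $\Omega$ with $-\dot x$ safe, the functions $\max\{\Theta,\Theta^*\}$ and $\max\{\Phi,\Phi^*\}$ are nonincreasing.*

*Proof.* Where $c<c^*$, (1) and (S2) show that each minimizing product $u_i^\top u_j$ has a nonnegative derivative. So $c$ has a nonnegative right derivative there.

If $\gamma<\gamma^*$ at a time $t_0$, freeze $v=z/\gamma$ at that time. Then $\gamma\ge\min_i v^\top u_i$, with equality at $t_0$. By (1) and (S1), the lower right Dini derivative of $\gamma$ at $t_0$ is nonnegative.

Hence each of the continuous functions $c$ and $\gamma$ is nondecreasing on every interval where it is below its home value. The claim follows. ∎

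**Lemma 4.** *The vector $a$ is safe. So is every $w$ with $u_i^\top w\ge\gamma^{*2}\|w\|$ for all $i$.*

*Proof.* The quantities in (S1) and (S2) equal $z^\top w-\gamma^2u_i^\top w$ and $u_j^\top w-c\,u_i^\top w$.

For $w=u_l$, the first is nonnegative by Lemma 1. If $c\ge0$, the second is at least $c-c=0$. Both inequalities pass to the positive combination $a$. If $c<0$, the second quantity is positive for $w=a$ by Lemma 2.

For a unit vector $w$ as in the second claim, the two quantities are at least $\gamma^{*2}-\gamma^2$ and $\gamma^{*2}-c^+$. These are nonnegative when $\gamma<\gamma^*$ and when $c<c^*\le\gamma^{*2}$, respectively. ∎

### B. Corridor vector field

We first choose coordinates from the home image. By Assumption 1, the home bearings span at least a plane.

- *Planar case.* They span exactly a plane. Relabel them so that all lie on the shorter arc from $u_1^*$ to $u_2^*$. Then $b=(u_1^*+u_2^*)/(2\gamma^*)$. Put $b_1=u_1^*$, $b_2=u_2^*$ and $J=\{1,2\}$.
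- *Nonplanar case.* Otherwise, relabel them so that $u_1^*,u_2^*,b$ are linearly independent. Put $b_1=u_1^*$, $b_2=u_2^*$, $b_3=b$ and $J=\{3\}$.

Complete these vectors to a basis $b_1,\dots,b_d$ of unit vectors, with dual basis $n_1,\dots,n_d$. Let $e=x^*-x$ and $e_j=n_j^\top e$. The identity

$$r_iu_i=e+r_i^*u_i^* \tag{2}$$

shows that the robot can measure

$$y_1:=n_1^\top u_2=\frac{e_1}{r_2},\qquad y_j:=n_j^\top u_1=\frac{e_j}{r_1}\quad(j\ge2).$$

Eliminating a range by projecting out a bearing is a standard device; see, for example, [8].

**Remark 1.** The direction of $e$ need not be measurable. If $d=2$ and $u_i,u_i^*$ are independent for each $i$, then (2) has positive solutions $r_i,r_i^*$ for every vector near $e$. Each such vector is thus consistent with the same two images.

Let $\mathcal S$ be the convex cone generated by $\{b_j:j\in J\}$, and let $\mathcal K=\{v:b^\top v\ge\gamma^*\|v\|\}$. In both cases $b\in\mathcal S\subset\mathcal K$, all $u_i^*$ lie in $\mathcal K$, and the coordinates of $b$ sum to at most $1/\gamma^*$.

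The cone $\mathcal S$ is defined by the inequalities $\ell^\top v\ge0$, where

$$\ell\in\mathcal L=\{n_j:j\in J\}\cup\{\pm n_j:j\notin J\}.$$

Since $-u_i^*\notin\mathcal K$, we can fix $\ell_i\in\mathcal L$ with $\ell_i^\top u_i^*>0$ for each $i$. Define the *margin*

$$\sigma=\Big(\min\big\{\gamma-\gamma^*,\ c-c^*,\ h-\gamma^*+\delta,\ \ell_1^\top u_1,\dots,\ell_k^\top u_k\big\}\Big)^+ .$$

The robot will move toward the landmarks only when $\sigma>0$. The first two entries protect the FOV, the third keeps the robot in $\mathcal C$, and the others prevent collisions.

Put $\eta_j=\min\{y_j,\sigma\}$ for $j\in J$ and $\eta_j=y_j$ for $j\notin J$. Define

$$\alpha=\sum_{j\in J}\eta_j^+,\qquad \nu=\sum_{j\in J}y_j^-+\sum_{j\notin J}|y_j|,\qquad w_c=M\nu\,b-\sum_{j=1}^d\eta_jb_j . \tag{3}$$

Note that $\sum_j|\eta_j|=\alpha+\nu$, and that $\nu=0$ exactly when $e\in\mathcal S$.

**Lemma 5.** *Suppose that $\sigma=0$.*

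1. *If $h\ge\gamma^*-2\delta$, then $u_i^\top w_c\ge\gamma^{*2}(M+1)\nu\ge\gamma^{*2}\|w_c\|$ for all $i$.*
2. *If $m,u$ are unit vectors with $\|m-b\|\le\delta$ and $0\le m^\top u\le(1+\gamma^*)/2$, then $m^\top P(u)w_c\ge2\nu$.*

*Proof.* Here $\alpha=0$, so $\|w_c-M\nu b\|\le\nu$. Hence $\|w_c\|\le(M+1)\nu$. Under the hypothesis of 1), we also get $u_i^\top w_c\ge(Mh-1)\nu\ge(M\gamma^{*2}+1)\nu$, which proves 1).

For 2), we have $\|w_c-M\nu m\|\le2\nu$ and

$$m^\top P(u)m\ge(1-\gamma^*)(3+\gamma^*)/4\ge4\delta .$$

Therefore $m^\top P(u)w_c\ge4\nu-2\nu$. ∎

**Lemma 6.** *If $e\in\mathcal S$, then $x\in\Omega$ and $h\ge\gamma^*$. On $\Omega$, the function $\alpha+\nu$ vanishes only at $x^*$, and $\alpha+\nu\ge\kappa\|e\|$ near $x^*$.*

*Proof.* Let $e\in\mathcal S$. By (2), every $u_i$ lies in the convex cone $\mathcal K$, which proves the first claim. Also $\ell_i^\top u_i>0$ for all $i$. We show that $\gamma-\gamma^*$ and $c-c^*$ are positive for $e\in\mathcal S\setminus\{0\}$, and at least $\kappa\|e\|$ when such an $e$ is small.

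In the planar case, (2) places all the bearings on the arc from $b_1$ to $b_2$. It also gives $n_2^\top(u_i-b_1)\ge e_2/r_i$ and $n_1^\top(u_i-b_2)\ge e_1/r_i$. So the bearings lie on a subarc of length at most

$$\Theta^*-\frac{e_1/\|n_1\|+e_2/\|n_2\|}{\max_i r_i}.$$

This length bounds both $\Theta$ and $\Phi$. Since $\Theta^*=\Phi^*\in(0,\pi)$, the assertion follows.

In the nonplanar case, $e=sb$ with $s\ge0$. Differentiate in $s$, using (1) with $w=b$. Whenever $b^\top u_i=\gamma^*$, its derivative is $(1-\gamma^{*2})/r_i>0$. Whenever $u_i^\top u_j=c^*$, its derivative is at least $(\gamma^*-(c^*)^+)(1/r_i+1/r_j)>0$. Each of these functions starts at or above the level in question. It therefore exceeds that level for all $s>0$, and by at least $\kappa s$ for small $s$. Since $\gamma\ge h$, the assertion follows again.

On $\mathcal S$ we have $\alpha\ge\min\{\sigma,\max_{j\in J}y_j\}$. Thus $\alpha>0$ for $e\in\mathcal S\setminus\{0\}$, and $\alpha\ge\kappa\|e\|$ for small $e\in\mathcal S$. For $e\notin\mathcal S$ we have $\nu>0$.

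Finally, write a general small $e$ as $e'+e''$, where $e'=\sum_{j\in J}e_j^+b_j\in\mathcal S$. Then $\|e''\|\le C\nu(x)$. Since $\alpha$ is locally Lipschitz,

$$\kappa\|e'\|\le\alpha(x^*-e')\le\alpha(x)+C\|e''\|.$$

These two bounds give the last claim. ∎

**Theorem 1.** *Under Assumption 1, every solution of $\dot x=-w_c$ that starts in $\mathcal C$ exists for all $t\ge0$, remains in $\mathcal C$, and converges to $x^*$. The equilibrium $x^*$ is locally exponentially stable.*

*Proof.* Let $[0,T)$ be the maximal interval of existence in $\Omega$.

*Invariance.* Where $h=\gamma^*-\delta$ we have $\sigma=0$, and $\nu>0$ by Lemma 6. Lemma 5.2 with $m=b$ shows that each minimizing $b^\top u_i$ has a positive derivative there. So the solution cannot leave $\mathcal C$.

*Finite length.* With $K=M/\gamma^*+M+1$, define

$$V(e)=\sum_{j\in J}\big(e_j^++Ke_j^-\big)+K\sum_{j\notin J}|e_j| .$$

This function is convex, positively homogeneous, and comparable to $\|e\|$. Each $\eta_j$ is zero or has the sign of $e_j$. Hence the directional derivative of $V$ along $-\sum_j\eta_jb_j$ is $-\alpha-K\nu$. Its directional derivative along $b$ is at most $V(b)\le1/\gamma^*$. Directional derivatives of a convex function are subadditive, and $\dot e=w_c$, so the right derivative of $V$ satisfies

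$$D^+V\le-\alpha-(M+1)\nu\le-\|\dot x\|. \tag{4}$$

The path thus has finite length, and $x(t)$ has a limit $x_\infty$ as $t\to T$.

*No collision.* Suppose that $x_\infty=p_l$. Then $e\to-r_l^*u_l^*$, so eventually $\ell_l^\top e<0$. Write $\ell_l=\pm n_j$, where the sign is $+$ if $j\in J$. At these times $\eta_j=y_j$, and

$$\frac{d}{dt}\,\ell_l^\top(p_l-x)=\ell_l^\top w_c=M\nu\,\ell_l^\top b+|y_j|>0 .$$

So $\ell_l^\top(p_l-x)$ increases to its limit $0$ and is negative. This forces $\sigma=0$, and then $\dot r_l\ge0$ by Lemma 5.1. That contradicts $r_l\to0$.

*Convergence.* It follows that $x_\infty\in\mathcal C$ and $T=\infty$. By (4), $\alpha+\nu$ is integrable in time, so it vanishes at $x_\infty$. Lemma 6 gives $x_\infty=x^*$. Near $x^*$, (4) and Lemma 6 give $D^+V\le-\kappa V$, which proves exponential stability. ∎

### C. Combined flow

Away from the corridor, the robot backs off along $-a$ until the bearings are close together, and then circles $p_1$. We use the $C^1$ cubic step of [7]: $\beta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put

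$$\zeta=\sum_i\|u_i-u_1\|^2,\qquad \psi=\beta\Big(\frac{h-\gamma^*}{\delta}+2\Big),\qquad \chi=\beta\Big(\frac\zeta\delta-1\Big).$$

For a unit vector $m$ with $\|m-b\|\le\delta$, define

$$f_m=-\psi\,w_c-(1-\psi)\big[\chi\,a+(1-\chi)P(u_1)m\big]. \tag{5}$$

This is a locally Lipschitz function of the current bearings, with parameters computed from the home bearings. On $\mathcal C$ it equals $-w_c$.

The *memoryless law* is $\dot x=f(x)$, where $f=f_b$.

The *one-bit law* uses hysteresis, a standard way around topological obstructions [9]. Put $m_0=b$, and fix a unit vector $m_1$ with $\|m_1-b\|=\delta$. The robot stores $q\in\{0,1\}$ and follows $f_{m_q}$. It flips $q$ whenever $\|u_1+m_q\|\le\delta/3$.

**Theorem 2.** *Let $d,k\ge2$, let Assumption 1 hold, and let $x(0)\in\Omega$.*

1. *Under either law, the solution exists for all $t\ge0$, stays in a compact subset of $\Omega$, and satisfies*
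$$\Theta(x(t))\le\max\{\Theta(x(0)),\Theta^*\},\qquad \Phi(x(t))\le\max\{\Phi(x(0)),\Phi^*\}. \tag{6}$$
*The home is locally exponentially stable.*
2. *Under the memoryless law, $x(t)\to x^*$ unless $x(0)$ belongs to a set $\mathcal E$ that consists of a half-line and at most one further orbit.*
3. *Under the one-bit law, for either initial bit, there are finitely many flips and $x(t)\to x^*$.*

The bounds (6) are optimal for every scene and every start, because the apertures are continuous along any path from $x(0)$ to $x^*$.

*Proof.* Let $m$ be the vector currently in use, and put $g=m^\top u_1=\frac12\|u_1+m\|^2-1$. A flip raises $\|u_1+m\|$ from at most $\delta/3$ to at least $2\delta/3$. So flips are isolated, and each raises $g$ by at least $\delta^2/6$. Let $[0,T)$ be the maximal interval of existence in $\Omega$. Flips can accumulate only at $T$.

*Step 1: visibility.* Each term of $-f_m$ is safe.

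- Where $\psi>0$, we have $h>\gamma^*-2\delta$. If $\sigma>0$, every vector is safe. If $\sigma=0$, then $w_c$ is safe by Lemmas 5.1 and 4.
- The vector $a$ is safe by Lemma 4.
- Where $\chi<1$, we have $\zeta<2\delta$. Since $\|u_i-u_j\|^2\le2\zeta$, Lemma 1 gives
$$\gamma\ge c\ge1-\zeta>\gamma^*>c^*, \tag{7}$$
so every vector is safe.

Lemma 3 now gives (6) on $[0,T)$.

No flip occurs in $\mathcal C$, because $g\ge h-\delta>0$ there. Theorem 1 therefore gives local exponential stability, and settles every solution that meets $\mathcal C$.

In Steps 2–4 we consider a solution that never meets $\mathcal C$. Along it $h<\gamma^*-\delta$ and $\sigma=0$. Write

$$-f_m=w_0+\tau P(u_1)m,\qquad w_0=\psi w_c+(1-\psi)\chi a,\qquad \tau=(1-\psi)(1-\chi).$$

By Lemmas 2 and 5.1, $u_i^\top w_0\ge0$ for all $i$. By (1), between flips,

$$\dot r_1=u_1^\top w_0\ge0,\qquad r_1\dot g=m^\top P(u_1)w_0+\tau(1-g^2). \tag{8}$$

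*Step 2: the solution is bounded.* As $r_1\to\infty$, the differences $u_i-u_1$ tend to zero uniformly. Choose $R$ so that $r_1\ge R$ implies $\chi=0$ and $b^\top u_1\le h+(1-\gamma^*)/2$. At such points of the solution we have $g\le(1+\gamma^*)/2$. If also $\psi>0$, then $g\ge h-\delta>0$. Lemma 5 and (8) give

$$r_1\dot g\ge2\psi\nu,\qquad \dot r_1\le(M+1)\psi\nu .$$

Hence $g-\frac2{M+1}\log r_1$ is nondecreasing once $r_1\ge R$, also across flips. Since $|g|\le1$, the range $r_1$ is bounded.

*Step 3: it stays away from the landmarks.* We have $r_1\ge r_1(0)$. Fix $l\ne1$ and let $D=\|p_l-p_1\|$. If $r_1(t_0)>D$ at some time $t_0$, then $r_l\ge r_1(t_0)-D$ from that time on.

Otherwise $r_1\le D$ throughout, and the law of cosines gives

$$2r_1r_l\,u_1^\top u_l=r_1^2+r_l^2-D^2\le r_l^2 .$$

Whenever $r_l\le r_1(0)$, this yields $u_1^\top u_l\le\frac12$. Then $\zeta\ge1$, so $\tau=0$ and $\dot r_l\ge0$. Thus $r_l\ge\min\{r_l(0),r_1(0)\}$.

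By (6), $\gamma$ also has a positive lower bound. With Step 2, this confines the solution to a compact subset of $\Omega$.

*Step 4: its limit.* On that compact set, $u_1^\top a$ has a positive lower bound. With Lemma 5.1, this gives $\|w_0\|/r_1\le C\dot r_1$. By (8), the bounded function $U=g+(C+1)r_1$ satisfies

$$\dot U\ge\Lambda:=u_1^\top w_0+\tau(1-g^2)/r_1\ge0$$

between flips, and gains at least $\delta^2/6$ at each flip. So there are finitely many flips, $T=\infty$, and $\Lambda$ is integrable. After the last flip $\Lambda$ is uniformly continuous in time, so $\Lambda\to0$.

Consider any limit point of the solution. There $\Lambda=0$, $h\le\gamma^*-\delta$ and $\sigma=0$, and $\nu>0$ by Lemma 6. By Lemmas 2 and 5.1, the equality $u_1^\top w_0=0$ forces $\psi=\chi=0$. Then $\tau=1$, and so $u_1=\pm m$. If $u_1=m$, then (7) gives $h\ge c-\delta>\gamma^*-\delta$, a contradiction.

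Hence $u_1\to-m$. Since $r_1$ is monotone, $x(t)$ converges to a point $p_1+\bar r\,m\in\Omega$ at which $\zeta\le\delta$.

This completes the proof of 1). Under the one-bit law, $u_1\to-m$ would force another flip. Every solution of that law therefore meets $\mathcal C$, which proves 3).

*Step 5: the exceptional set.* Let $m=b$. By convexity, the ray $\{p_1+sb:s>0\}$ meets $\Omega$ in a half-line. On it $u_1=-b$, $\psi=0$, and

$$\frac{d}{ds}\,u_1^\top u_i=\frac{1-(u_1^\top u_i)^2}{r_i}.$$

In $\Omega$ we never have $u_i=-u_1$. So $\zeta$ is nonincreasing along this half-line, is strictly decreasing where it is positive, and tends to zero. The part $\mathcal H$ where $\zeta\le\delta$ is thus a half-line of equilibria. It contains at most one point with $\zeta=\delta$, which is then its endpoint $\bar x=p_1+\bar rb$.

By Step 4, each solution that does not converge to $x^*$ converges to a point of $\mathcal H$. Suppose that $\zeta<\delta$ at this point. Then eventually $\psi=\chi=0$, and by (8) $g$ is nondecreasing with limit $-1$. So the solution reaches $\mathcal H$, and is constant by uniqueness.

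It remains to show that at most one nonconstant orbit converges to $\bar x$, if $\bar x$ exists. Near $\bar x$ we have $\psi=0$, and $f$ is $C^1$. Both $\chi$ and its gradient vanish at $\bar x$, so differentiating $-P(u_1)b$ gives $Df(\bar x)=P(b)/\bar r$. Choose an open ball $B\subset\Omega$ centered at $\bar x$ on which $\|Df-Df(\bar x)\|\le1/(4\bar r)$. Let $\Gamma$ be the set of points whose forward orbits stay in $B$.

For two solutions in $\Gamma$ with difference $\Delta$, put $Q=\|P(b)\Delta\|^2-(b^\top\Delta)^2$. Then

$$\bar r\,\dot Q\ge2\|P(b)\Delta\|^2-\tfrac12\|\Delta\|^2\ge\tfrac32Q .$$

Since $Q$ is bounded, $Q\le0$. Hence the coordinate $b^\top(x-\bar x)$ is injective on $\Gamma$.

All nonnegative values of this coordinate in $B$ are taken on $\mathcal H\cap B\subset\Gamma$. A nonconstant solution converging to $\bar x$ eventually lies in $\Gamma\setminus\mathcal H$, so its coordinate covers an interval $(-\epsilon,0)$. Any two such solutions therefore share a point, and lie on the same orbit. This proves 2). ∎

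**Corollary 1.** *Let $\phi_{\rm FOV}<\pi$, and suppose that the home bearings are not all equal. In each case below, assume that the constraint holds at $x(0)$ and at $x^*$. Then the one-bit law converges to $x^*$ and satisfies the constraint at all times. The memoryless law does so if $x(0)\notin\mathcal E$.*

1. *The constraint is $\Phi<\phi_{\rm FOV}$.*
2. *The constraint is $\Theta<\phi_{\rm FOV}$, and $x(0),x^*\in\Omega$.*
3. *The constraint is $\Theta<\phi_{\rm FOV}$, and $\phi_{\rm FOV}\le\arccos(-1/d)$.*

*Proof.* By Theorem 2, it suffices to check that both points lie in $\Omega$. In case 1) this follows from $\gamma>0$.

For case 3), let $x\in\operatorname{conv}\mathcal P\setminus\mathcal P$. By Carathéodory's theorem, $\sum_i\lambda_iu_i=0$ for convex weights of which at most $d+1$ are nonzero. Put $s=\sum_i\lambda_i^2\in[\frac1{d+1},1)$. Taking squared norms gives $0\ge s+c(1-s)$, so $c\le-1/d$. Such a point violates the constraint. ∎

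### D. Double Integrator Control Synthesis

Consider the model $\ddot x=-\lambda_0\dot x+\mu$ of [7], with $\lambda_0>0$. The signal $F(t)=f(x(t))$ is locally Lipschitz in time. We assume that bearing rates are measured, so that $\dot F$ is available for almost every $t$. The double integrator law in [7] does not use this information.

**Proposition 1.** *Let Assumption 1 hold, and let $x(0)\in\Omega$ and $\dot x(0)=0$. Put $\rho(t)=1-\exp(-\lambda_0t)$. Under the input $\mu=\lambda_0F+\rho\dot F$, the bounds (6) hold, and $x(t)\to x^*$ if $x(0)\notin\mathcal E$.*

*Proof.* The closed loop is equivalent to $\frac d{dt}(\dot x-\rho F)=-\lambda_0(\dot x-\rho F)$. With the given initial velocity, this is equivalent to $\dot x=\rho(t)f(x)$. The latter is the memoryless law in the time variable $\int_0^t\rho$, which increases to infinity. ∎

### E. Unicycle Control Synthesis

Let $d=2$, $\dot x=\upsilon(\cos\theta,\sin\theta)$ and $\dot\theta=\omega$. Let $\varphi$ be the polar angle of $f_{m_q}(x)$. As in the unicycle law of [7], we assume that $\dot\varphi$ is available. At the start and after each flip, the robot turns on the spot until $\theta=\varphi$. It then applies $\upsilon=\|f_{m_q}(x)\|$ and $\omega=\dot\varphi$.

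**Proposition 2.** *Under Assumption 1, this law satisfies (6) and gives $x(t)\to x^*$ for every $x(0)\in\Omega\setminus\{x^*\}$ and every initial heading.*

*Proof.* By Theorem 2.3, the active field does not vanish at any point of $\Omega\setminus\{x^*\}$ where no flip is due. By uniqueness, its solutions do not reach $x^*$ in finite time. While the robot drives, $\theta-\varphi$ remains zero, so $\dot x=f_{m_q}(x)$. The robot thus follows the path of Theorem 2.3, with finitely many pauses. ∎

## IV. EXAMPLES AND LIMITS

We first show that the field of [7] does not preserve the constraint, even with two landmarks.

**Example 1.** Let $d=2$ and $\phi_{\rm FOV}=\pi/3$. Place $p_1$ and $p_2$ at distances $1$ and $5$ from the origin, at polar angles $\pi/6$ and $-\pi/6$. Let $x^*$ be the lowest point of a large ellipse with these foci, so that $0<\Theta^*<\pi/3$.

The normalized average bearing is $(1,0)$ at the origin and $(0,1)$ at home. Both gains in [7, eq. (14)] equal one at the origin, so the combined field of [7] there is $-(1,1)$. By (1),

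$$\dot\Theta=\sqrt2\,\Big(\sin\frac{\pi}{12}-\frac15\sin\frac{5\pi}{12}\Big)>0 .$$

Since $\Theta=\pi/3$ at the origin, the integral curve through it leaves the admissible set.

The next proposition collects three obstructions. The first is the usual topological one (cf. [10]).

**Proposition 3.**

1. *Let $x^*$ be asymptotically stable for a locally Lipschitz field on $\Omega$. Then every sphere centered at $p_1$ that strictly encloses $\mathcal P$ contains a point not attracted to $x^*$. So the exceptional set is unbounded and has Hausdorff dimension at least one.*
2. *Let $d=k=2$, and fix linearly independent home bearings. No velocity feedback that is a $C^1$ function of the current bearings gives both (6) and local exponential stability for all scenes with these home bearings.*
3. *Let $d\in\{2,3\}$ and $\arccos(-1/d)<\phi_{\rm FOV}<\pi$. There is a scene with a nonempty open set of starts that satisfy $\Theta<\phi_{\rm FOV}$ but cannot be joined to $\Omega$ by any path satisfying this constraint.*

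*Proof.* 1) Suppose that the whole sphere is attracted. By compactness and stability, the flow carries it in finite time into a small ball around $x^*$ that misses $p_1$. The sphere would then be contractible in $\mathbb R^d\setminus\{p_1\}$, which is false. The dimension bound follows because $r_1$ is Lipschitz and maps the exceptional set onto a set containing a half-line.

2) Near $x^*$, use the polar angles $\theta_1>\theta_2$ of the bearings as coordinates, so that $\Theta=\theta_1-\theta_2$. By (1), $\dot\theta_i=W_i(\theta_1,\theta_2)/r_i$. The functions $W_i$ are $C^1$, do not depend on the scene, and vanish at home.

The bound (6) requires $\dot\Theta\le0$ wherever $\Theta>\Theta^*$. So at home, the linear form $dW_1/r_1^*-dW_2/r_2^*$ is nonpositive on the half-plane $\{\xi_1>\xi_2\}$. It therefore vanishes on the vector $(1,1)$. The ranges $r_1^*,r_2^*>0$ are arbitrary, so both $dW_i$ vanish on $(1,1)$. The Jacobian at home is thus singular. But an exponentially stable equilibrium of a $C^1$ field has a Hurwitz Jacobian [11, Ch. 4].

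3) For $d=2$, take the vertices of an equilateral triangle. Then $\Theta=2\pi/3$ at the center and $\Theta=\pi$ on the open sides.

For $d=3$ and $\arccos(-1/3)<2\vartheta<\pi$, put

$$v_{1,2}=(\pm\sin\vartheta,0,\cos\vartheta),\qquad v_{3,4}=(0,\pm\sin\vartheta,-\cos\vartheta).$$

Take the eight landmarks $v_i$ and $2v_i$. The origin is interior to their convex hull, and $\Theta=2\vartheta$ there because $\cos2\vartheta<-\cos^2\vartheta$.

The pairs $(v_1,2v_2)$, $(2v_1,v_2)$, $(v_3,2v_4)$ and $(2v_3,v_4)$ all subtend this angle. By (1), the gradients of their four angles at the origin are

$$\tfrac12(\mp\cos\vartheta,\,0,\,3\sin\vartheta),\qquad \tfrac12(0,\,\mp\cos\vartheta,\,-3\sin\vartheta).$$

These vectors positively span $\mathbb R^3$, so the origin is a strict local minimum of $\Theta$. For $2\vartheta=\phi_{\rm FOV}$, it follows that $\Theta>\phi_{\rm FOV}$ on a small sphere around the origin, inside the hull. This persists when $\vartheta$ is decreased slightly. A neighborhood of the origin is then admissible and is enclosed by that sphere. ∎

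## V. CONCLUSIONS

With a compass and a freely rotating camera, bearing-only homing needs no wider a field of view than its two endpoints require. This holds whenever both endpoints lie outside the convex hull of the landmarks and the home bearings are not all equal. A memoryless field achieves it outside a one-dimensional set of starts, and one bit of memory removes that set.

We have not treated endpoints inside the hull. A view cone narrower than $\pi$ excludes them, but the pairwise constraint can admit them when $\phi_{\rm FOV}>\arccos(-1/d)$. Measurement noise, nonzero initial velocities for the double integrator, and homing without a compass are also left for future work.
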